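# The Price of One Life: A Trichotomy for Safe Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that may never suffer a catastrophe must rely on prior knowledge, such as analogies between state-action pairs. Existing theory shows that particular kinds of knowledge suffice. We characterize the cost of safe exploration in a finite stochastic Markov decision process (MDP) under arbitrary prior knowledge. Let $\delta$ be the allowed probability of ever failing. When the knowledge and the task can be stated with polynomial inequalities, the optimal sample complexity is $O(\log(1/\delta))$, or $\tilde\Theta(\delta^{-\kappa})$ for a rational $\kappa>0$, or infinite. One algorithm attains these rates on every instance, even against competitors tailored to that instance. A known minimum transition probability eliminates the middle case. Without it, episodic analogies of depth $d$ have $\kappa\le 2^{d+1}-2$, and this is attained. Safe exploration can therefore take doubly exponential time at a fixed risk level.

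## 1 Introduction

A tight-rope walker has five ropes. The lowest is harmless, a fall from any other is fatal, and the show takes place on the highest. She is told that each rope behaves much like the one below it, and she accepts a chance $\delta$ of ever falling. How long must she practice?

In ordinary PAC learning, a small $\delta$ is cheap, because one can run the learner several times and keep the best result (Haussler et al., 1991). An agent with one life cannot do this. Roderick, Nagarajan and Kolter (2021) nevertheless showed that their algorithm, ASE, explores safely at a cost that depends on $\delta$ only through logarithms. ASE is given analogies between state-action pairs, a promise that these cover the relevant return paths, and a lower bound $\tau$ on all nonzero transition probabilities. This leaves a general question open: which prior knowledge makes safe exploration possible, and at what cost?

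We make three contributions. First, for arbitrary prior knowledge, we bound the cost above and below in terms of a single quantity, with one algorithm attaining the upper bound. Second, we prove our main theorem: for semialgebraic knowledge, the cost is at most logarithmic in $1/\delta$, a rational power of $1/\delta$, or infinite. Third, for episodic analogies, we determine when learning is possible and the largest exponent at each depth. In one version of the five-rope story, a walker who is told $\tau$ needs no practice. A walker who is not told can still succeed, but at $\delta=2^{-12}$ she needs more than $10^{62}$ walks.

## 2 Related Work

**Safe reinforcement learning.** Growing a certified region while keeping a way home goes back to Moldovan and Abbeel (2012) and Turchetta et al. (2016). Roderick et al. (2021), the closest work and the source of the tight-rope picture, combine it with stochastic dynamics and PAC-MDP guarantees. Prajapat et al. (2025) and Wendl et al. (2026) treat continuous dynamics. These papers give sufficient conditions.

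Saligrama (2026) proves obstructions using a likelihood ratio stopped before an irreversible commitment, and gives a separate sufficient condition for recovery. Qiao et al. (2026) obtain matching bounds for a policy library under a per-episode risk limit. Chatterjee et al. (2025) decide whether risk can be made arbitrarily small for a finite list of models. The cost of certifying rare failures by direct testing is classical (Butler and Finelli, 1993). We know of no earlier classification of the rates of safe exploration, and no doubly exponential lower bound for it.

**Complexity of learning.** Our ratio of risk to novelty is in the spirit of the information ratio (Russo and Van Roy, 2016) and the decision-estimation coefficient (Foster et al., 2021). The latter work also uses Hellinger chain rules related to our Lemma 2. Partial monitoring has a well-known classification of rates (Bartók et al., 2014). We borrow the derivation of fractional powers from semialgebraicity from Bewley and Kohlberg (1976). Our depth bound parallels Sturm's (2000) error bound, which loses a square root at each step of facial reduction.

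## 3 Problem Setup

The finite state set $S$ contains a home state $s_{\rm init}$ and a catastrophe state $\bot$. The action set $A$ is finite, and $Z=(S\setminus\{\bot\})\times A$. A *model* $M$ is a transition kernel $T_M(z,\cdot)$, $z\in Z$. Prior knowledge is a set $\mathcal M$ of models that contains the true one.

**Analogies.** In Roderick et al. (2021), an analogy between $z$ and $\tilde z$ consists of a map $\alpha:S\to S$ and a number $\Delta$ such that
$$\sum_{s'}|T(z,s')-T(\tilde z,\alpha(s'))|\le\Delta .$$
Analogies, together with any transition probabilities that are known, make $\mathcal M$ a polytope.

**Excursions.** Fix any finite set $\Pi$ of deterministic finite-memory policies. Let $q$ be $|S|$ times the largest number of memory states. Running $\pi\in\Pi$ from home produces an *excursion* $\omega$, which ends on returning home or reaching $\bot$. It is *catastrophic* if it reaches $\bot$ or never returns. We write $r_M(\pi)$ for the probability of this. There are no resets.

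A problem is *episodic* if all excursions end within a fixed number of steps and $\Pi$ contains all deterministic history-dependent policies. In that case the finiteness of $\Pi$ is no restriction.

**Tasks.** A task is a finite set $\mathcal Y$ of answers, where answer $y$ fails in $M$ with probability $r_M(y)$. Our main example is the *PAC task*, with known rewards and discount factor, whose answers are deterministic stationary policies.

Call $y$ *$\epsilon$-optimal* if its value is at least the safe-optimal value minus $\epsilon$ at every safe state that it can reach. Here, following Roderick et al., the safe set consists of the pairs from which home can be reached almost surely, and the safe-optimal value is the best value within that set. If $y$ is not $\epsilon$-optimal, then $r_M(y)=1$. Otherwise $r_M(y)$ is the probability that $y$ reaches $\bot$ within $L$ steps. With $L=\infty$, an agent that answers successfully and then follows $y$ is safe forever and $\epsilon$-optimal from then on.

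**Safety.** In each round the agent chooses a *move*, using its whole history and randomness. It may run a policy in $\Pi$, give an answer and stop, or wait. Waiting has no risk and plays the role of an initial safe set. Each transition, answer or wait counts as one step. The agent *fails* if an excursion is catastrophic or its answer fails.

**Definition 1.** An agent is **$\delta$-safe** if it fails with probability at most $\delta$ in every model of $\mathcal M$. The **sample complexity** $N_M(\delta)$ is the least $n$ for which some $\delta$-safe agent, run in $M$, answers within $n$ steps with probability at least $1/2$. It is infinite if there is no such $n$. For nonempty $\mathcal N\subseteq\mathcal M$, let $N_{\mathcal N}(\delta)=\sup_{M\in\mathcal N}N_M(\delta)$.

The agent in this definition may be designed for $M$, provided that it stays safe in the other models. Taking $\mathcal N=\{M\}$ gives instance-wise results, and taking $\mathcal N=\mathcal M$ gives worst-case results. Our upper bounds meet a stricter standard. An agent *solves $\mathcal N$ in $n$ steps* if, in every $M\in\mathcal N$, it answers within $n$ steps without failing, with probability at least $1-\delta$.

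### 3.1 Assumptions

The first assumption is used only to classify rates.

**Assumption 1 (Semialgebraic knowledge).** The sets $\mathcal M$, $\mathcal N$ and $\{(M,x):r_M(y)>x\}$, $y\in\mathcal Y$, are finite Boolean combinations of polynomial inequalities of degree at most $D$.

This covers analogies, minimum transition probabilities, factored dynamics, polynomially parametrized models and finite lists of models. It also covers the PAC task. Once the support of $M$ is fixed, so is the safe set, and each policy's values and hitting probabilities are rational functions of $M$.

The second assumption converts rounds into steps. Let $|\omega|$ be the length of an excursion.

**Assumption 2 (Return time).** There is $H\ge1$, not known to the agent, such that $\mathbb E_M^\pi[2^{|\omega|/H}\mathbf 1\{|\omega|<\infty\}]\le2$ for all $M\in\mathcal N$ and $\pi\in\Pi$.

This holds automatically in episodic problems. It also holds whenever $\mathcal N$ is a single model, since finite hitting times of a finite Markov chain have geometric tails.

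## 4 Risk-Metered Exploration

**Novelty.** Let $h^2(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$. An *uncertainty profile* is a vector $u\in(0,1]^Z$. It defines a set of plausible models
$$B(M,u)=\{M'\in\mathcal M:\ h^2(T_M(z,\cdot),T_{M'}(z,\cdot))\le u_z\text{ for all }z\}.$$
An excursion through pairs $z_1,z_2,\dots$ has *novelty* $\nu_u(\omega)=1-\prod_i(1-u_{z_i})$. An answer has novelty 1 and a wait has novelty 0. Let $G_{M,u}(m)$ be the expected novelty of move $m$ in $M$. We extend $G_{M,u}$ and $r_M$ linearly to measures on moves.

**Definition 2.** A distribution $p$ on moves is **$\lambda$-admissible** at $(M,u)$ if $r_{M'}(p)\le\lambda\, G_{M,u}(p)$ for all $M'\in B(M,u)$. The **bottleneck** is
$$\Gamma_M(\lambda)=\sup_u\ \frac1{\max\{G_{M,u}(p):\ p\text{ is }\lambda\text{-admissible at }(M,u)\}}\in[1,\infty].$$
Let $\Gamma_{\mathcal N}=\sup_{M\in\mathcal N}\Gamma_M$.

The bottleneck is nonincreasing in $\lambda$. It is large when, in some state of knowledge, every move is either too dangerous or teaches too little.

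**The algorithm.** Risk-Metered Exploration (RME) collects as much novelty as it can while paying at most $\lambda$ in risk per unit.

> **Algorithm 1: Phase$(N,\delta)$.** Set
> $$\beta=(|S|+1)\ln(N+1)+\ln\frac{4|Z|}\delta,\qquad W=\beta\Big(1+8|Z|\ln\big(1+\tfrac N\beta\big)\Big),\qquad\lambda=\frac\delta{4W}.$$
> Start with no data. While fewer than $N$ steps have elapsed:
>
> 1. From the visit counts $n_z$ and empirical rows $\hat T(z,\cdot)$, set $u_z=\min(1,2\beta/n_z)$ and
> $$C=\{M'\in\mathcal M:\ h^2(\hat T(z,\cdot),T_{M'}(z,\cdot))\le\beta/(2n_z)\text{ whenever }n_z>0\}.$$
> 2. Let $\underline G(p)=\inf_{M'\in C}G_{M',u}(p)$. Choose $p$ to maximize $\underline G(p)$ subject to $\sup_{M'\in C}r_{M'}(p)\le\lambda\underline G(p)$. If $C$ is empty, wait.
> 3. Draw a move from $p$ and play it to its end.
>
> **RME$(\delta)$** runs Phase$(2^j,\delta_j)$ with $\delta_j=\delta/(2j(j+1))$ for $j=1,2,\dots$ until it answers.

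The maximum exists because the objective is continuous and the feasible set is compact and contains waiting. We do not claim that it can be computed efficiently.

## 5 Theoretical Results

In asymptotic statements, the problem is fixed and $\delta\to0$.

**Theorem 1 (Trichotomy).** RME$(\delta)$ is $\delta$-safe. Under Assumptions 1 and 2, exactly one of the following holds.

1. *Logarithmic.* RME solves $\mathcal N$ in $O(\log(1/\delta))$ steps.
2. *Power law.* For a rational $\kappa>0$, $N_{\mathcal N}(\delta)=\Omega(\delta^{-\kappa})$, and RME solves $\mathcal N$ in $O(\delta^{-\kappa}\log^{4\kappa+2}(1/\delta))$ steps.
3. *Impossible.* $N_{\mathcal N}(\delta)=\infty$ for all small $\delta$.

Every positive rational occurs as $\kappa$. Its numerator and denominator are at most $(Dq)^{O(|S|^2|Z|^2)}$. If the polynomials in Assumption 1 have algebraic coefficients, the case and $\kappa$ are computable.

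The theorem rests on a finite-sample result that needs no structure on $\mathcal M$. Let $K=1024|S||Z|$.

**Theorem 2 (Arbitrary knowledge).** For every $\mathcal M$, every task and every $M\in\mathcal M$:

(a) $N_M(\delta)\ge\Gamma_M(K\delta)/K$.

(b) Phase$(N,\delta)$ is $\delta$-safe. With $H$ as in Assumption 2 for $\{M\}$, it solves $\{M\}$ in $N$ steps whenever
$$N\ge600\,H\,W\,\Gamma_M\!\big(\delta/(600W)\big).\tag{1}$$

Thus, in any family of problems with polynomial return times, safe learning with polynomially many samples is possible if and only if the bottleneck is polynomial in the problem size and $1/\lambda$.

The next result explains what $\tau$ buys. Let $Q$ be the number of moves.

**Theorem 3 (Known minimum transition probability).** Consider the PAC task under Assumption 2. Suppose that all nonzero transition probabilities in $\mathcal M$ are at least $\tau$. Then case 1 or case 3 holds. Case 1 holds as soon as $N_{\mathcal N}(\delta_0)<\infty$ for a single $\delta_0<\tau^q/(KQ)$.

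For analogies without $\tau$, consider an idealized expansion of the safe set. Fix $M$, let $Z^0=\emptyset$, and define:

- $F^j$ is the set of models in $\mathcal M$ that agree with $M$ on $Z^j$.
- $Z^{j+1}$ is the set of pairs visited with positive probability in $M$ by some policy whose risk is zero throughout $F^j$.

The sets $Z^j$ increase, so they stabilize by $j=|Z|$. The *depth* of $M$ is the least $j$ for which some answer $y$ has $r_{M'}(y)\to0$ as $\operatorname{dist}(M',F^j)\to0$ within $\mathcal M$. It is infinite if there is no such $j$.

**Theorem 4 (Analogies).** Consider an episodic PAC task with finite $L$, a polytope $\mathcal M$, and $\mathcal N=\{M\}$.

(a) Case 3 holds if and only if the depth of $M$ is infinite.

(b) If the depth is $d<\infty$, then either case 1 holds or $\kappa\le2^{d+1}-2$.

(c) For every $d\ge1$ there is a system of analogies with six states and $d+1$ actions, and a model of depth $d$, such that
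$$N_M(\delta)\ge\tfrac16\,(32\delta)^{-(2^{d+1}-2)}\qquad\text{for all }\delta\le2^{-12}.$$

The central step is Theorem 2(a). Given an agent and a profile $u$, we stop the agent once its data could discredit any model of $B(M,u)$. Lemma 1 provides one stopping rule that works for all these models together. Averaging the agent's moves up to that time gives an admissible distribution. Conversely, RME is safe because the total novelty of a phase is bounded (Lemma 3).

These two steps replace adaptive agents of unbounded lifetime by a finite-dimensional optimization problem. Real algebraic geometry then forces its value to follow a power law (Lemma 5). Full proofs are in Appendices B and C.

## 6 Example: A Ladder of Ropes

At home the agent chooses a rope $i\in\{0,\dots,d\}$. It then falls to $\bot$ or lands on one of four spots, each of which is known to lead home. The fall probability is $f_i$. Spots 1 and 3 each have probability $(1-f_i)/4+b_i$, and spots 2 and 4 each have probability $(1-f_i)/4-b_i$. This symmetry is an exact analogy of each rope with itself.

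Choosing rope $d$ gives reward 1, the state $\bot$ gives reward $-1$, and all other rewards are 0. The discount factor and $\epsilon$ are both $1/2$, and $L\ge1$ is finite.

Let $w_i=(1-2^{i-d})/128$. The agent knows that $f_0=0$. It also knows that rope $i+1$ is analogous to rope $i$, with $\alpha$ exchanging spots 2 and 3 and $\Delta=4w_i$. These constraints define $\mathcal M$. The true model $M$ has $f_i=0$ and $b_i=w_i$ for all $i$.

The analogies imply
$$4|b_i|+|f_{i+1}-f_i|\le4w_i.\tag{2}$$
So measuring the bias of one rope bounds the danger of the next. Informally, $n$ walks on rope $i+1$ require $f_{i+1}\lesssim\delta/n$, and certifying this takes about $(n/\delta)^2$ walks on rope $i$. Appendix C proves that no adaptive agent avoids this repeated squaring.

Every nonzero probability of $M$ exceeds $\tau=1/8$, and every $\Delta$ is below $\tau/4$, the similarity threshold used by ASE. An agent that is told this $\tau$ deduces from (2) that all $f_i=0$, and can answer at once. Roderick et al. observe that a finite MDP always has some $\tau$. The example shows that not knowing it can be doubly exponentially expensive, even when it is large.

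## 7 Conclusion

Under semialgebraic knowledge, safe exploration has three kinds of rate, and one algorithm attains them up to logarithmic factors. The logarithmic guarantee of ASE reflects its knowledge of $\tau$. Analogies alone can make safety achievable at every risk level while requiring doubly exponential practice.

Our classification concerns agents that eventually commit to an answer. Outside episodic problems, it also fixes a finite set of policies for use within excursions. Removing these restrictions, closing the logarithmic gap, and finding efficient implementations remain open.

## A Useful Facts

**Fact 1.** The distance $h$ is a metric, $\|P-P'\|_1\le\sqrt8\,h$, and $\mathrm{KL}\ge2h^2$. The empirical law $\hat P$ of $n$ independent samples from a law $P$ on $S$ satisfies $\Pr[\mathrm{KL}(\hat P\|P)>x]\le(n+1)^{|S|}e^{-nx}$ (Cover and Thomas, 2006, Theorem 11.2.1).

**Fact 2.** We have $\frac12\min(1,\sum_iu_{z_i})\le\nu_u(\omega)\le\min(1,\sum_iu_{z_i})$. This follows from $1-\sum u_{z_i}\le\prod(1-u_{z_i})\le e^{-\sum u_{z_i}}$.

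**Fact 3.** Under Assumption 2, in any $M\in\mathcal N$, the probability that an agent's first $R$ rounds have a finite total length of at least $H(R+\log_2(1/\delta))$ is at most $\delta$.

*Proof.* The product over rounds played of $2^{\text{length}/H-1}\mathbf 1\{\text{length}<\infty\}$ is a supermartingale. Apply Markov's inequality. ∎

**Fact 4** (Basu et al., 2006, Theorem 14.16 and Section 3.3). A block of $k$ existential real quantifiers can be eliminated from a formula whose polynomials have degree at most $D\ge2$. The result has degree $D^{O(k)}$, regardless of the number of polynomials. The elimination is effective for algebraic coefficients. As $\lambda\downarrow0$, a semialgebraic function of $\lambda$ is either eventually zero or equals $c\lambda^\kappa(1+o(1))$ with $c\ne0$ and $\kappa$ rational.

**Fact 5** (Hoffman, 1952). Let $F=\{x\in\mathcal P:Ex=e\}$ be a nonempty slice of a polytope $\mathcal P$. There is $c$ such that $\operatorname{dist}(x,F)\le c\|Ex-e\|$ for all $x\in\mathcal P$.

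## B Proofs

We first derive the main theorem from Theorem 2 and Lemma 5, and then prove those results.

**Proof of Theorem 1.**

*Safety.* By Theorem 2(b), RME fails with probability at most $\sum_j\delta_j=\delta/2$.

*Lower bounds.* By Lemma 5, either $\Gamma_{\mathcal N}(\lambda)=\infty$ for all small $\lambda$, or $\Gamma_{\mathcal N}(\lambda)=\Theta(\lambda^{-\kappa})$ for a rational $\kappa\ge0$. That lemma also gives the size bound and computability. By Theorem 2(a), the first alternative gives case 3 and the second gives $N_{\mathcal N}(\delta)=\Omega(\delta^{-\kappa})$.

*Upper bounds.* Suppose that phase $j$, with parameters $\beta_j$ and $W_j$, satisfies (1) for all $M\in\mathcal N$. Except with probability $\delta/2$, RME then answers successfully within $2^{j+1}$ rounds. By Fact 3, it solves $\mathcal N$ in $H(2^{j+1}+\log_2(2/\delta))$ steps. It remains to choose $j$. Write $\Lambda=\ln(1/\delta)$.

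If $\kappa=0$, then $\Gamma_{\mathcal N}$ is bounded by some $\Gamma_0$. Choose a constant $c$ with $c\ge1200H\Gamma_0(1+8|Z|\ln(1+2c))$, and take the least $j$ with $2^j\ge c\Lambda$. For small $\delta$ we have $\Lambda\le\beta_j\le2\Lambda$, so $W_j\le2\Lambda(1+8|Z|\ln(1+2c))$ and (1) holds. This is case 1.

If $\kappa>0$, take the least $j$ with $2^j\ge c\,\delta^{-\kappa}\Lambda^{4\kappa+2}$. For fixed $c$ and small enough $\delta$, we have $j=O(\Lambda)$, $W_j=O(\Lambda^2)$ and $\delta_j=\Omega(\delta/\Lambda^2)$, with constants independent of $c$. The right side of (1) is then $O(\Lambda^2(\Lambda^4/\delta)^\kappa)$, so (1) holds for large $c$. This is case 2.

The cases are mutually exclusive because RME is itself $\delta$-safe.

*Every exponent occurs.* Fix a rational $\kappa>0$. The only action at home, with pair $z$, leads to a harmless state with probability $x\in[0,1]$ and otherwise leads straight home. The only answer fails with probability $x^{1/\kappa}$. The true model has $x=0$.

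The set $B(M,u)$ contains every $x\le u_z$ and no $x>2u_z$. So either the answer is $\lambda$-admissible, or the riskless action has novelty $u_z>\lambda^\kappa/2$. At $u_z=2\lambda^\kappa$ the answer is not admissible. Lemma 4 now gives $\Gamma_M(\lambda)=\Theta(\lambda^{-\kappa})$. ∎

### B.1 Proofs about arbitrary safe agents

Fix $M$ and $u$, and write $T=T_M$. For a finite history that is possible under $M$, with counts $n(z)$ and $n(z,s')$, define
$$X=\sum_{z,s'}u_z\frac{(n(z,s')-n(z)T(z,s'))^2}{T(z,s')},\qquad Y=\sum_{z,s'}u_z\frac{n(z,s')}{T(z,s')},\qquad U=\sum_zu_zn(z).$$
Sums over $(z,s')$ run over the support of $T$. Note that $U\le Y$. Let $\theta=1/(32|Z|)$.

**Lemma 1.** If $X+Y\le\theta$, then for every $M'\in B(M,u)$ the history is at least half as likely under $M'$ as under $M$.

*Proof.* Put $\xi=\sqrt{T_{M'}/T}-1$ on the support of $T$. For each $z$,
$$\sum_{s'}T\xi^2\le2u_z,\qquad\sum_{s'}T\xi=-h^2(T(z,\cdot),T_{M'}(z,\cdot))\ge-u_z.$$
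The first inequality gives $\xi^2\le2u_z/T$, so $\sum n(z,s')\xi^2\le2Y\le1/16$. Hence $|\xi|\le1/4$ on every observed transition, and there $\ln(1+\xi)\ge\xi-\xi^2$. By Cauchy–Schwarz,
$$\sum n(z,s')\xi=\sum\big(n(z,s')-n(z)T\big)\xi+\sum n(z)T\xi\ge-\sqrt{2|Z|X}-Y.$$
The agent's own randomization cancels from the likelihood ratio. Its logarithm is therefore
$$2\sum n(z,s')\ln(1+\xi)\ge-2\sqrt{2|Z|X}-6Y\ge-\tfrac12-\tfrac3{16}>-\ln2.\qquad∎$$

**Proof of Theorem 2(a).** Take a $\delta$-safe agent that answers in $M$ within $n$ steps, and hence within $n$ rounds, with probability at least $1/2$. Fix any $u$.

Run the agent in $M$ for at most $n$ rounds. Cut the run short after the first transition that makes $X+Y>\theta$, and call this event a *crossing*. Let $E_t$ be the event that round $t$ begins with no earlier crossing. Define a measure on moves, of total mass at most $n$, by
$$\mu(m)=\sum_{t\le n}\Pr\nolimits_M[E_t,\text{ and the move in round }t\text{ is }m].$$

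*Risk.* Let $M'\in B(M,u)$. Apply Lemma 1 to each history of $t-1$ rounds in $E_t$. Failures in different rounds are disjoint events, so
$$r_{M'}(\mu)\le2\sum_{t\le n}\Pr\nolimits_{M'}[\text{failure in round }t]\le2\delta.$$

*Novelty.* A transition from $z$ increases each of $X$ and $Y$ by at most $|S|u_z$ in conditional expectation. Before the last transition of the run, $U\le\theta$. Since $\min_zu_z>0$, the run has bounded length. Optional stopping at its end gives
$$\theta\Pr[\text{crossing}]\le\mathbb E[X+Y]\le2|S|\,\mathbb E U.$$
At the end of the run, $U\le\theta+1\le2$. So each excursion $\omega$ contributes at most $\min(2,\sum_iu_{z_i})\le4\nu_u(\omega)$ to $U$, by Fact 2. Here $\omega$ denotes the whole excursion, even if the run is cut during it. Hence
$$\Pr[\text{crossing}]\le256|S||Z|\sum_{\pi\in\Pi}\mu(\pi)G_{M,u}(\pi).$$
An answer within $n$ rounds either follows a crossing or is counted by $\mu$. Thus
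$$\tfrac12\le\Pr[\text{crossing}]+\mu(\mathcal Y)\le256|S||Z|\,G_{M,u}(\mu),$$
that is, $G_{M,u}(\mu)\ge2/K$.

It follows that $r_{M'}(\mu)\le K\delta\,G_{M,u}(\mu)$ throughout $B(M,u)$. Let $p$ be $\mu/n$, with the remaining mass placed on waiting. Then $p$ is $K\delta$-admissible and $G_{M,u}(p)\ge2/(Kn)$. As $u$ was arbitrary, $\Gamma_M(K\delta)\le Kn$. ∎

### B.2 Proofs about Algorithm 1

The next lemma lets the algorithm estimate novelty without knowing the model.

**Lemma 2.** If $M'\in B(M,u)$, then $G_{M,u}(m)\le144\,G_{M',u}(m)$ for every move $m$.

*Proof.* Only policies need an argument. Cut each excursion after the transition at which the running sum of the $u_{z_i}$ reaches 1. The cut paths are the leaves of a finite tree. Let $V$ be the running sum at a leaf. Then $V\le2$, and $\nu_u\le V\le4\nu_u$ by Fact 2.

Let $P$ and $P'$ be path probabilities under $M$ and $M'$, and let $e$ and $e'$ be the corresponding means of $V$. If $z(v)$ is the pair used at an internal node $v$, then $e=\sum_vP(v)u_{z(v)}$, and likewise for $e'$.

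Replacing $v$ by its children lowers the sum of $\sqrt{PP'}$ by $\sqrt{P(v)P'(v)}$ times the squared Hellinger distance at $z(v)$. Summing over $v$ gives
$$1-\sum_{\rm leaves}\sqrt{PP'}\le\sum_v\sqrt{P(v)P'(v)}\,u_{z(v)}\le\sqrt{ee'}.$$
By the triangle inequality in $\ell^2$,
$$(\sqrt e-\sqrt{e'})^2\le\sum_{\rm leaves}V(\sqrt P-\sqrt{P'})^2\le4\sqrt{ee'}.$$
So $e\le6\sqrt{ee'}$, and $G_{M,u}\le e\le36e'\le144\,G_{M',u}$. ∎

**Lemma 3.** Let $\nu_t$ be the realized novelty of round $t$ of a phase, measured with that round's profile. Then always $\sum_t\nu_t\le W$.

*Proof.* The last round contributes at most $1\le\beta$. Suppose that an earlier round visits each $z$ exactly $m_z$ times, and put $x_z=m_z/(2\beta+n_z)$. Since $u_z\le4\beta/(2\beta+n_z)$,
$$\nu_t\le4\beta\min\Big(1,\sum_zx_z\Big)\le8\beta\sum_z\ln(1+x_z)=8\beta\sum_z\ln\frac{2\beta+n_z+m_z}{2\beta+n_z}.$$
Before the last round all counts are at most $N$. These terms therefore telescope to at most $8\beta|Z|\ln(1+N/\beta)$. ∎

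**Proof of Theorem 2(b).** Let $M$ be the true model. Write $C_t,u_t,p_t$ for the quantities in round $t$, and let $G_t=G_{M,u_t}(p_t)$, which is the conditional mean of $\nu_t$.

*Confidence sets.* Draw the successors of each pair in advance as an independent sequence. By Fact 1 and a union bound over $z$ and $n_z\le N$, the probability that $M\notin C_t$ for some $t$ is at most $|Z|N(N+1)^{|S|}e^{-\beta}\le\delta/4$.

*Safety.* If $M\in C_t$, then $r_M(p_t)\le\lambda G_t$. The probability of failing in such a round is at most $\lambda\,\mathbb E\sum_t\nu_t\le\lambda W=\delta/4$. So the phase is $\delta$-safe.

*Progress.* Assume (1), and let $\Gamma=\Gamma_M(\lambda/144)\le\Gamma_M(\delta/(600W))$. If $M\in C_t$, then $C_t\subseteq B(M,u_t)$ by the triangle inequality for $h$. Take a $(\lambda/144)$-admissible $p$ with $G_{M,u_t}(p)\ge1/\Gamma$. By Lemma 2, it is feasible in step 2. Hence
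$$G_t\ge\underline G(p_t)\ge\underline G(p)\ge1/(144\Gamma).$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_t(G_t/2-\nu_t)$ is a supermartingale. Let $R=\lceil576W\Gamma\rceil$. If $R$ rounds are played with $M\in C_t$, then by Lemma 3 the process is at least $e^{2W-W}\ge4/\delta$. This has probability at most $\delta/4$.

By Fact 3, except with probability $\delta/4$, the first $R$ rounds contain a catastrophe or take fewer than $H(R+\log_2(4/\delta))\le600HW\Gamma\le N$ steps.

Outside these four events, the phase ends without failure and before its step limit. It therefore ends with a successful answer. ∎

### B.3 Proofs about the bottleneck

Let $g(\lambda)$ be the infimum, over $M\in\mathcal N$ and $u$, of the largest $G_{M,u}(m)$ among *single* moves $m$ that are $\lambda$-admissible at $(M,u)$.

**Lemma 4.** $g(\lambda)\le1/\Gamma_{\mathcal N}(\lambda)\le Q\,g(Q\lambda)$.

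*Proof.* The first inequality is immediate. For the second, fix $(M,u)$ and a $\lambda$-admissible $p$ with $G(p)>0$. Some move $m$ has $p(m)G(m)\ge G(p)/Q$. Then $G(m)\ge G(p)/Q$, and on $B(M,u)$,
$$p(m)r_{M'}(m)\le\lambda G(p)\le Q\lambda\,p(m)G(m).$$
So $m$ is $Q\lambda$-admissible. ∎

**Lemma 5.** Under Assumption 1, either $\Gamma_{\mathcal N}(\lambda)=\infty$ for all small $\lambda$, or $\Gamma_{\mathcal N}(\lambda)=\Theta(\lambda^{-\kappa})$ for a rational $\kappa\ge0$. The size and computability claims of Theorem 1 hold.

*Proof.* By Lemma 4, it suffices to study $g$. The inequality $g(\lambda)<x$ is equivalent to
$$\exists M\in\mathcal N\ \exists u\in(0,1]^Z:\ \bigwedge_m\Big[G_{M,u}(m)<x\ \text{ or }\ \exists M'\in B(M,u):\ r_{M'}(m)>\lambda G_{M,u}(m)\Big].$$
For a policy $\pi$, the number $1-r_{M'}(\pi)$ is a hitting probability in a Markov chain with $O(q)$ states. So is $G_{M,u}(\pi)$: it is the probability of being killed when each use of $z$ kills the chain with probability $u_z$. On each support pattern, Cramer's rule expresses both as rational functions of degree $O(q)$.

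Use the square roots of the transition probabilities as variables, so that $h^2$ is a polynomial. The formula then involves only polynomials of degree $O(D+q)$. Eliminate $M'$ separately in each conjunct, and then eliminate $(M,u)$. Each block has $O(|S||Z|)$ variables. By Fact 4, the planar set $\{(\lambda,x):\lambda>0,\ g(\lambda)<x\}$ is described by finitely many nonzero polynomials of degree at most $D^*=(Dq)^{O(|S|^2|Z|^2)}$.

Thus $g$ is semialgebraic. Near 0 it is either zero or $c\lambda^\kappa(1+o(1))$, where $c>0$ and $\kappa\ge0$ because $0\le g\le1$.

Consider the second case. Each point $(\lambda,g(\lambda))$ lies on the boundary of the planar set, so it is a zero of one of the polynomials. One polynomial therefore vanishes at such points along a sequence $\lambda\to0$. No single monomial can dominate it, so two distinct monomials $\lambda^ix^j$ and $\lambda^{i'}x^{j'}$ satisfy $i+\kappa j=i'+\kappa j'$. Hence $\kappa=(i-i')/(j'-j)$, with numerator and denominator at most $D^*$.

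This leaves finitely many candidates for $\kappa$. For each, "$g=\Theta(\lambda^\kappa)$" is a first-order sentence, as is "$g$ vanishes near 0". These sentences are decidable by Fact 4. ∎

**Proof of Theorem 3.** If $r_{M'}(\pi)>0$, the chain induced by $\pi$ has a simple path to $\bot$ or to a state from which home is unreachable. So $r_{M'}(\pi)\ge\tau^q$. Similarly, each $r_{M'}(y)$ is zero or at least $\tau^{|S|}\ge\tau^q$.

For $\lambda<\tau^q$, a single move is therefore admissible exactly when its risk vanishes on $B(M,u)$. Hence $g$ is constant on $(0,\tau^q)$. If the constant is zero, Lemma 4 and Theorem 2(a) give case 3. Otherwise $\Gamma_{\mathcal N}$ is bounded, and the argument for $\kappa=0$ in the proof of Theorem 1 gives case 1. Finally, $N_{\mathcal N}(\delta_0)<\infty$ implies $g(QK\delta_0)>0$, by Theorem 2(a) and Lemma 4. ∎

### B.4 Proofs about analogies

**Proof of Theorem 4(a) and (b).** Let $H$ bound the length of excursions.

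*Infinite depth.* Let $Z^\infty$ and $F^\infty$ be the stable sets. There are finitely many moves, so some $c>0$ has both of the following properties:

- Every answer has risk at least $c$ somewhere in every neighborhood of $F^\infty$.
- Every policy whose risk is not identically zero on $F^\infty$ has risk at least $c$ somewhere on $F^\infty$.

Take $u=\eta$ on $Z^\infty$ and $u=1$ elsewhere. Then $B(M,u)$ contains a neighborhood of $F^\infty$ in $\mathcal M$. For $\lambda<c$, an admissible single move is either waiting or a policy with zero risk on $F^\infty$. In $M$, such a policy stays in $Z^\infty$, so its novelty is at most $H\eta$. Letting $\eta\to0$ gives $g(\lambda)=0$, which is case 3.

*Finite depth $d$.* Fix $u$. Let $U_j=\max_{z\in Z^j}u_z$, with the maximum of the empty set taken to be 0. By Facts 1 and 5, every $M'\in B(M,u)$ has $\operatorname{dist}(M',F^j)=O(\sqrt{U_j})$. We claim that some $c\ge1$, independent of $u$, satisfies:

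1. For each $j<d$ with $U_{j+1}>0$, some policy has novelty at least $U_{j+1}/c$ and risk at most $c\sqrt{U_j}$ on $B(M,u)$.
2. Some answer has risk at most $c\sqrt{U_d}$ on $B(M,u)$.

For the first claim, take a policy witnessing that the pair attaining $U_{j+1}$ lies in $Z^{j+1}$. It visits that pair with positive probability. Its risk is a polynomial in the model, hence Lipschitz, and vanishes on $F^j$.

For the second, take the answer in the definition of depth. Near $F^d$ its risk is below 1, so it equals the $L$-step probability of reaching $\bot$. This is Lipschitz and vanishes on $F^d$. Since risks are at most 1, the risk is $O(\operatorname{dist}(M',F^d))$ throughout $\mathcal M$.

Now let $\lambda\le1$ and $a=\lambda/c^2$. Suppose that every $\lambda$-admissible single move has novelty below $a^{2^{d+1}-2}/c$. Then the answer is not admissible, so $U_d>a^2$. Whenever $U_{j+1}\ge a^{2^{d+1}-2}$, the policy in claim 1 is not admissible either, so $U_j>(aU_{j+1})^2$. By induction,
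$$U_{d-i}>a^{2^{i+2}-2}\qquad(i=0,\dots,d).$$
At $i=d$ this contradicts $U_0=0$. Hence $g(\lambda)=\Omega(\lambda^{2^{d+1}-2})$. Together with Lemma 4 and the proof of Theorem 1, this proves (a) and (b). ∎

## C Example Details

We prove Theorem 4(c) for the ladder of Section 6.

**The analogies.** Write rope $i$ as $(x,y,x,y,f_i)$ and rope $i+1$ as $(x',y',x',y',f_{i+1})$. Their distance under $\alpha$ is
$$|x'-x|+|x'-y|+|y'-x|+|y'-y|+|f_{i+1}-f_i|\ \ge\ 4|b_i|+|f_{i+1}-f_i|.$$
This proves (2). Equality holds when $x'$ and $y'$ lie between $x$ and $y$, that is, when
$$|b_{i+1}|+|f_{i+1}-f_i|/4\le|b_i|.\tag{3}$$
In particular, $M\in\mathcal M$.

**Depth.** Rope 0 belongs to $Z^1$. If rope $j-1$ belongs to $Z^j$, then (2) forces $f_j=0$ on $F^j$, so rope $j$ belongs to $Z^{j+1}$. Hence $f_d=0$ on $F^d$. Near $F^d$, a policy that chooses rope $d$ is $\epsilon$-optimal and has risk at most $Lf_d$. So the depth is at most $d$.

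**A hard alternative.** Let $a=32\delta\le2^{-7}$. Put $\eta_i=a^{2^{d-i}-1}$ for $i<d$, and $\eta_d=0$. Then $\eta_{d-1}=a$, and $\eta_{i-1}=a\eta_i^2$ for $1\le i<d$. Define $M'$ by
$$b_i=w_i-\eta_i/4,\qquad f_i=\eta_0+\dots+\eta_{i-1}.$$
For $i<d$ we have $\eta_i\le2^{-7(d-i)}\le2(w_i-w_{i+1})$. So all $b_i\ge0$, and (3) holds. The distance in the $i$th analogy is then $4b_i+\eta_i=4w_i$, and $M'\in\mathcal M$. Also, $f_i\le\eta_i$ for $i<d$, and $a\le f_d\le2a$.

Let $\tilde M$ have the same fall probabilities as $M'$, with biases $(1-f_i)w_i$. Conditioned on not falling, each of its ropes behaves exactly as in $M$. It need not belong to $\mathcal M$.

For $i<d$, the biases of $M'$ and $\tilde M$ differ by $|f_iw_i-\eta_i/4|\le\eta_i/4$. For $i=d$ both biases are zero. Every landing probability is at least $1/8$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(M'\|\tilde M;\text{ rope }i)\le4\cdot8\cdot(\eta_i/4)^2=2\eta_i^2.$$
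For $i\ge1$ this is at most $2f_i/a$. Thus, above the lowest rope, information arrives only in proportion to danger.

**The lower bound.** Take a $\delta$-safe agent that answers in $M$ within $n$ rounds with probability at least $1/2$. Under $M'$, the expected sum of $f_i$ over its walks equals its probability of falling, which is at most $\delta$. By the chain rule, the laws of the first $n$ rounds satisfy
$$\mathrm{KL}(\Pr\nolimits_{M'}\|\Pr\nolimits_{\tilde M})\le2n\eta_0^2+2\delta/a=2n\eta_0^2+\tfrac1{16}.$$

Let $E$ be the event that, within $n$ rounds, the agent falls or answers with a policy that chooses rope $d$. In $M'$ such an answer fails with probability at least $a$, so $\Pr_{M'}[E]\le\delta/a=1/32$.

In $M$ every other answer fails surely, so $\Pr_M[E]\ge1/2-\delta$. Runs in $\tilde M$ and $M$ can be coupled to agree until a fall, so $\Pr_{\tilde M}[E]\ge1/2-\delta$ too. Pinsker's inequality gives
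$$2n\eta_0^2+\tfrac1{16}\ge2\Big(\tfrac12-\delta-\tfrac1{32}\Big)^2>0.42.$$
Therefore
$$n\ge\frac1{6\eta_0^2}=\tfrac16\,(32\delta)^{-(2^{d+1}-2)}.$$
By Theorem 4(b), the depth is exactly $d$ and $\kappa=2^{d+1}-2$. For $d=4$ and $\delta=2^{-12}$, the bound is $2^{210}/6>10^{62}$. ∎
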